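# The Limits of Underpricing in Bayesian Learning from Consumer Reviews

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller whose customers learn quality from like/dislike reviews can stimulate reviews by charging less than the myopic price. Ifrach, Maglaras, and Scarsini (2013) proved that, when consumer types are exponentially distributed, she never needs to charge more. We show that their assumption is necessary. Among regular type distributions, the conclusion holds for all qualities, priors, noise distributions and discount factors if and only if types are exponential up to a shift. For every other regular distribution with an increasing failure rate, there are markets in which policies that never exceed the myopic price earn an arbitrarily small fraction of the optimal revenue. When types and qualities are nonnegative, the worst-case fraction is exactly $1/2$, and exactly $e^{-1/e}$ under an increasing failure rate. A seller without any reviews already attains these fractions. The extremal examples use specially designed noise, but the optimal price also exceeds the myopic one in an example with uniform types, normal noise and a small quality gap.

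## 1 Introduction

Sellers of new products often accept a low margin in order to accumulate reviews. The reasoning is that reviews resolve uncertainty about quality, only buyers write them, and a low price attracts buyers. However, the price also determines who buys and how easily they are satisfied, so it affects what each review reveals.

Ifrach, Maglaras, and Scarsini (2013), henceforth IMS, study this tradeoff in a Bayesian model. A monopolist and a sequence of consumers are equally uncertain about a product's quality. Consumers have private tastes, experience quality with noise, and report whether their net utility was nonnegative. IMS observe that the effect of price on learning is ambiguous in general, and they resolve it for exponential types. Their Proposition 5.6 states that the optimal price is then at most the myopic price, whatever the noise distribution and the discount factor.

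This paper asks how far that result extends, exactly or approximately. We call a policy *underpricing* if it never charges more than the myopic price at the current belief.

First, we show that there is no exact extension. Under mild regularity conditions, Theorem 3.1 states that underpricing is optimal in every market if and only if the type distribution is a shifted exponential. Theorem 3.2 shows that the loss is unbounded if types are bounded above, or if their failure rate is nondecreasing and nonconstant, or strictly decreasing. An arbitrarily small variation in the failure rate suffices. Both theorems allow the low quality to be negative.

Second, we fix the qualities and the prior, and choose only the noise and the discount factor. Theorem 4.1 gives conditions on the failure rate under which underpricing can forfeit almost all of the seller's gain from social learning. For normal or uniform types, for example, the optimal policy can earn nearly the full-information revenue while every underpricing policy earns barely more than a seller without reviews. For nonnegative types and qualities this yields the sharp constants $1/2$ and $e^{-1/e}$ of Corollary 4.2. The same construction shows that a free public signal can hurt the seller (Proposition 4.3).

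These constructions use noise concentrated near a few points. We therefore close with Proposition 5.1, an example with linear demand and normal noise in which the optimal price exceeds the myopic one. It holds for every discount factor, provided the quality gap is small enough.

The closest work is IMS. Its journal version (Ifrach, Maglaras, Scarsini, and Zseleva, 2019) proves that a stationary optimal policy exists for finite price sets, and that learning can fail when production is costly. Bose, Orosel, Ottaviani, and Vesterlund (2006) find that high prices can promote learning from private signals. IMS contrast this with learning from reviews, and our results show that the contrast depends on the type distribution. Crapis, Ifrach, Maglaras, and Scarsini (2017) and Shin, Vaccari, and Zeevi (2023) study pricing with reviews through fluid approximations. In Stenzel, Wolf, and Schmidt (2020) a seller may raise her price to improve her rating. Here no price can raise the expected belief, so the motive is purely informational, as in the experimentation model of Mirman, Samuelson, and Urbano (1993). Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) analyze how the selection of buyers affects the speed of learning.

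Some of our arguments have antecedents. The martingale argument for beliefs trapped near an uninformative point follows McLennan (1984) and Harrison, Keskin, and Zeevi (2012). Our uninformative regions resemble the cascade sets of Smith and Sørensen (2000), and Bikhchandani, Hirshleifer, and Welch (1992) note that public information can be harmful in the presence of cascades. A factor of two for the static value of quality information appears in Agrawal, Feng, and Tang (2023). What we add to that bound is that the best underpricing policy can lose the whole factor.

Section 2 presents the model. Sections 3 and 4 contain the main results, and Section 5 contains the example with normal noise. All proofs are in the appendix.

### Notation

The type distribution has survival function $\bar F$, density $f$ and failure rate $\lambda=f/\bar F$, with $\lambda=0$ to the left of the support. It is IFR if $\lambda$ is nondecreasing. The noise has distribution function $F_\varepsilon$ and density $f_\varepsilon$. We write $x^+=\max(x,0)$ and set $\sup\emptyset=-\infty$.

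## 2 The model

We use the model of IMS. The quality $Q$ equals $H$ with probability $\pi_0$ and $L$ otherwise, and nobody observes it. Consumer $t=1,2,\dots$ has a private type $\Theta_t$. Buying at price $p_t\ge0$ gives him utility $\Theta_t+Q+\varepsilon_t-p_t$, and not buying gives zero. The sequences $\{\Theta_t\}$ and $\{\varepsilon_t\}$ are i.i.d., independent of each other and of $Q$. A buyer posts a like if his realized utility is nonnegative, and a dislike otherwise. The ordered history of reviews and their prices is public.

Let $\pi_t$ be the public probability of $Q=H$ after period $t$, and put

$$\Delta=H-L,\qquad M_t=L+\Delta\pi_t,\qquad m=M_0 .$$

When the expected quality is $M$, a consumer buys if his type is at least the *cutoff* $\theta=p-M$. Choosing a price is thus the same as choosing a cutoff $\theta\ge -M$. The one-period revenue and its maximum are

$$W(M,\theta)=(M+\theta)\bar F(\theta),\qquad w(M)=\sup_\theta W(M,\theta).$$

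We assume throughout that the type distribution is *regular*, in the following sense.

**Assumption 2.1.**

(a) The density $f$ is positive and continuous on an open interval $(\underline\theta,\bar\theta)$, possibly unbounded, and is zero elsewhere. Moreover, $\theta\bar F(\theta)\to0$ as $\theta\to\infty$.

(b) For each $M>-\bar\theta$, the function $W(M,\cdot)$ has a unique maximizer $c(M)$.

Part (b) is Assumption 5.1 of IMS, imposed for all qualities. It holds when $\theta-1/\lambda(\theta)$ is strictly increasing, and in particular for IFR types. The *myopic cutoff* $c(M)$ is continuous in $M$ and lies in $(-M,\bar\theta)$. The function $w$ is convex, nondecreasing and 1-Lipschitz, and $w(M)/M\to1$ as $M\to\infty$.

**Definition 2.2.** Given the type distribution, a *market* consists of qualities $H>L>-\bar\theta$, a prior $\pi_0\in(0,1)$, a discount factor $\beta\in(0,1)$, and a noise distribution with mean zero and a positive continuous density on $\mathbb R$.

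Every market satisfies Assumption 3.1 of IMS.

**Reviews.** Let $Z_\theta$ have the law of $\Theta-\theta$ given $\Theta\ge\theta$. A buyer likes the product if and only if

$$Z_\theta+Q-M+\varepsilon\ge0. \tag{2.1}$$

Let $\ell_H$ and $\ell_L$ be the probabilities of this event under the two qualities, and let $\ell=\pi\ell_H+(1-\pi)\ell_L$. By Bayes' rule, a like and a dislike change $M$ by

$$\frac{\Delta\pi(1-\pi)(\ell_H-\ell_L)}{\ell}\qquad\text{and}\qquad-\frac{\Delta\pi(1-\pi)(\ell_H-\ell_L)}{1-\ell}, \tag{2.2}$$

respectively. A period without a purchase leaves $M$ unchanged.

**Strategies.** The value of a policy that uses cutoffs $\theta_1,\theta_2,\dots$ is

$$(1-\beta)\,\mathsf E\sum_{t\ge0}\beta^tW(M_t,\theta_{t+1}).$$

The policy is *underpricing* if $\theta_{t+1}\le c(M_t)$ always holds, and *myopic* if equality always holds. Let $V^*$ and $V^{\rm under}$ be the suprema of the value over all policies and over underpricing policies. Let $V^{\rm full}=\pi_0w(H)+(1-\pi_0)w(L)$ be the full-information revenue.

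Since $M_t$ is a conditional expectation of $Q$ and $w$ is convex,

$$w(m)\le V^{\rm myopic}\le V^{\rm under}\le V^*\le V^{\rm full}. \tag{2.3}$$

Here $w(m)$ is the revenue of a seller without reviews, and the first inequality is Theorem 5.3 of IMS. If $V^{\rm under}<V^*$, every optimal policy charges more than the myopic price with positive probability.

## 3 When is underpricing optimal?

Our first result is a converse to Proposition 5.6 of IMS.

**Theorem 3.1.** *The equality $V^{\rm under}=V^*$ holds in every market if and only if $\underline\theta$ is finite and $\Theta-\underline\theta$ is exponentially distributed. If $\bar\theta=\infty$, the equivalence remains true when only markets with symmetric noise are considered.*

For exponential types, the law of $Z_\theta$ is the same at all cutoffs in the support. Raising the price above the myopic level then makes reviews rarer and leaves their content unchanged. For any other distribution the content changes too, though possibly very little.

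The proof amplifies this small change. By (2.1), the informativeness of a review depends on the belief at which it is written. When $\bar\theta=\infty$, we design the noise so that reviews are nearly uninformative below a threshold belief and very informative above it. A first like carries the belief past the threshold if it was obtained at a price slightly above the myopic one. It falls short if the price was myopic or slightly lower.

One might hope that underpricing is nearly optimal when the failure rate is nearly constant. The next theorem rules this out.

**Theorem 3.2.** *Suppose that $\bar\theta<\infty$, or that on $(\underline\theta,\bar\theta)$ the failure rate is either nondecreasing and nonconstant, or strictly decreasing. Then for every $\eta>0$ there is a market with $V^{\rm under}<\eta V^*$.*

**Remark 3.3.** The markets in these theorems may have $L<0$. Corollary 4.2 shows that some negative valuations are necessary for an unbounded loss. We do not claim the characterization for nonnegative qualities alone, or for log-concave noise alone.

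## 4 The cost of underpricing

### 4.1 How much of the gain from learning is lost?

We now fix $L$, $H$ and $\pi_0$. By (2.3), the seller's gain from social learning, $V^*-w(m)$, lies between zero and $V^{\rm full}-w(m)$.

**Theorem 4.1.** *Let $J\subset(-\infty,\bar\theta)$ be a neighborhood of $[-m,c(m)]$, and suppose that $\bar\lambda:=\sup_J\lambda$ is finite. Let $\eta>0$.*

*(a) If $c(m)>\underline\theta$ and $\lambda(\hat\theta)>\bar\lambda$ for some $\hat\theta\in(c(m),\bar\theta)$, then the noise and the discount factor can be chosen so that*

$$V^{\rm under}-w(m)<\eta\,\big(V^*-w(m)\big).$$

*(b) If $\bar\theta<\infty$, or if $\lambda(\theta)\to\infty$ as $\theta\to\infty$, then they can be chosen so that*

$$V^{\rm under}<w(m)+\eta\qquad\text{and}\qquad V^*>V^{\rm full}-\eta .$$

Part (a) applies to every strictly increasing failure rate, as long as the myopic price excludes some consumers. Part (b) approaches the largest gap that (2.3) permits.

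The product in these examples usually performs somewhat better than its intrinsic quality and sometimes fails badly. Below a critical belief, buyers complain only about failures, which are equally likely under both qualities, so learning stalls. The prior lies just above this belief. Underpricing rarely moves the belief far above it. A higher price leaves a larger share of buyers nearly indifferent, which makes each like more convincing and lets the belief escape.

### 4.2 Sharp guarantees for nonnegative valuations

**Corollary 4.2.** *If $\Theta\ge0$ and $L\ge0$, then $V^{\rm under}\ge w(m)\ge V^*/2$. If in addition $\Theta$ is IFR, then $V^{\rm under}\ge w(m)\ge e^{-1/e}\,V^*$. Over these two classes of type distributions and markets, the infimum of $V^{\rm under}/V^*$ equals $1/2$ and $e^{-1/e}\approx0.692$, respectively.*

In the worst case, therefore, the best underpricing policy guarantees no more than having no reviews. The constant $e^{-1/e}$ is approached by distributions that converge to the exponential, for which the ratio is always one.

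### 4.3 Is more information beneficial to the seller?

Reviews never hurt the seller ex ante. This does not extend to information released in addition to reviews, even when types are exponential.

**Proposition 4.3.** *Fix $L$, $H$, $\pi_0$ and $\eta>0$. There are a noise distribution, a discount factor, and a binary public signal that moves the expected quality by less than $\eta$, with the following property. Without the signal, $V^*>V^{\rm full}-\eta$. If the signal is released at time zero, the seller's expected optimal value is less than $w(m)+\eta$.*

When $V^{\rm full}>w(m)$ and $\eta$ is small, it follows that $V^*$ is not convex in the prior. The usual proof of convexity lets the decision maker ignore new information. Here the consumers act on it, and this changes what their reviews reveal.

## 5 Linear demand and normal noise

Pricing above the myopic level does not require unusual noise.

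**Proposition 5.1.** *Let $\Theta$ be uniform on $[0,1]$, let $\varepsilon$ be centered normal with standard deviation $0.1$, and let $L=0$. For all $\beta,\pi_0\in(0,1)$ and all sufficiently small $H>0$, every optimal initial price is strictly greater than the myopic price.*

With uniform types, a price cut leaves the mass of nearly indifferent buyers unchanged. It increases only the mass of buyers with a large surplus. They almost always like the product, and their likes dilute the informative ones.

## A Proofs

### Approximating the noise

It is convenient to use *idealized noise*, meaning any finitely supported distribution on $[-\infty,\infty)$. For such noise we define the values through the same cutoff rule and the review rule (2.1). The inequalities (2.3) continue to hold. The next lemma transfers strict inequalities between values from idealized noise to markets.

**Lemma A.1.** *Fix $L$, $H$, $\beta$ and an idealized noise distribution $\nu$. There are noise distributions $\nu_j$ as in Definition 2.2 whose values $V^*$ and $V^{\rm under}$ converge to those of $\nu$, uniformly in the prior. If $\nu$ is symmetric, the $\nu_j$ can be taken symmetric.*

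*Proof.* Move any atom at $-\infty$ to $-j$. Mix in, with weight $1/j$, a point mass that makes the mean zero. Then convolve with $N(0,1/j)$. The resulting $\nu_j$ converge weakly to $\nu$ on $[-\infty,\infty]$, and they are symmetric if $\nu$ is.

At belief $\pi$ and price $p$, the unconditional probability of a like under quality $q$ is

$$G_{\rm like}(q)=\mathsf E\,\bar F\big(\max\{p-M,\ p-q-\varepsilon\}\big).$$

Since $\bar F$ is uniformly continuous and $G_{\rm like}(q)\le\bar F(p-H)$, these functions of $(\pi,p)$ extend to $[0,1]\times[0,\infty]$ and are equicontinuous over all noise distributions. They converge pointwise along $\nu_j$, hence uniformly. The same holds for the probabilities $G_r(q)$ of the other two outcomes, a dislike and no purchase. Revenue extends continuously by zero to $p=\infty$.

For $u\in C[0,1]$, let $\tilde u(x,y)=(x+y)\,u\big(x/(x+y)\big)$, with $\tilde u(0,0)=0$. This function is uniformly continuous on $[0,1]^2$. The Bellman operator is

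$$Tu(\pi)=\sup_p\Big\{(1-\beta)p\bar F(p-M)+\beta\sum_r\tilde u\big(\pi G_r(H),(1-\pi)G_r(L)\big)\Big\},$$

where $p$ ranges over $[0,\infty]$ for $V^*$ and over $[0,M+c(M)]$ for $V^{\rm under}$. In both cases $T$ is a $\beta$-contraction of $C[0,1]$ whose fixed point $V$ is the value function. The operators $T_j$ associated with $\nu_j$ satisfy $T_jV\to TV$ uniformly. Hence

$$\|V_j-V\|_\infty\le\frac{\|T_jV-TV\|_\infty}{1-\beta}\to0.\qquad\square$$

### Proofs of Section 3

**Lemma A.2.** *Let $\bar\theta=\infty$, $m\in\mathbb R$ and $s,\gamma>0$. Put $R(\theta)=\mathsf P(Z_\theta\ge s)$, and let $g$ be either $1-R$ or $1+R$. Let $\hat\theta>c(m)$ and $0\le\rho<g(\hat\theta)$, and define*

$$A=\{\theta\in[-m,c(m)]:g(\theta)>\rho\}.$$

*There is a sequence of markets with symmetric noise and prior mean $m$ along which*

$$\liminf V^*\ge W(m,\hat\theta)+\frac\gamma6\bar F(\hat\theta)^2,\qquad \limsup V^{\rm under}\le\max\Big\{w(m),\ \gamma+\sup_{\theta\in A}W(m,\theta)\Big\}.$$

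*Proof.* By Lemma A.1 it suffices to use symmetric idealized noise. For large $n$, set

$$K=\gamma n^4,\quad L=m-2K,\quad H=m+K,\quad \pi_0=\tfrac23,\quad\beta=n^{-2},$$

$$\zeta=\frac{3n}{2K},\qquad y=\frac{\rho+g(\hat\theta)}2\,n .$$

Let $a=2K-s$ if $g=1-R$, and let $a=K+s$ if $g=1+R$. The noise has mass $(1-\zeta)/2$ at each of $\pm(2K+y)$ and mass $\zeta/2$ at each of $\pm a$.

By (2.1), when $M=m+x$, an atom at $z$ contributes to $\ell_H-\ell_L$ its mass times

$$\mathsf P(-K+x-z\le Z_\theta<2K+x-z). \tag{A.1}$$

*The first review.* Take $x=0$. The following estimates are uniform in $\theta\in[-m,\hat\theta]$. The probability (A.1) is zero for $z=2K+y$. For $z=-(2K+y)$ it is at most

$$\frac{\bar F(K-m)}{\bar F(\hat\theta)}=o(1/K)=o(\zeta).$$

For $z=a$ and $z=-a$ it equals $1-R(\theta)$ and $o(1)$ when $a=2K-s$. It equals $1-o(1)$ and $R(\theta)-o(1)$ when $a=K+s$. In both cases,

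$$\ell_H-\ell_L=\frac\zeta2\big(g(\theta)+o(1)\big),\qquad \ell=\frac12+o(1).$$

Since $\Delta\pi_0(1-\pi_0)=2K/3$, formula (2.2) shows that a first review changes $M$ by

$$\pm n\big(g(\theta)+o(1)\big). \tag{A.2}$$

In particular, $|M_1-m|\le3n$ for large $n$.

*The upper bound.* Consider an underpricing policy with first cutoff $\theta_1$. Let $S=\bar F(\theta_2)(\ell_H-\ell_L)\in[0,1]$, evaluated in the second period. By (2.2),

$$\mathsf E(M_2-M_1)^+=\mathsf E[\Delta\pi_1(1-\pi_1)S]\le K\,\mathsf ES .$$

Since $w$ is nondecreasing and 1-Lipschitz, the value of the policy is at most

$$W(m,\theta_1)+(\beta+\beta^2)w(m+3n)+\beta^2K\,\mathsf ES+\beta^3w(H)=W(m,\theta_1)+\gamma\,\mathsf ES+o(1).$$

If $\theta_1\in A$, we use $S\le1$. If $\theta_1\notin A$, then (A.2) gives $x:=M_1-m\le y$ after every outcome, once $n$ is large. The atom at $2K+y$ then contributes nothing to $S$. As $\theta_2\ge-m-x$,

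$$S\le\zeta+\bar F(\theta_2+K+x+y)\le\zeta+\bar F(K-m)\to0 .$$

These bounds are uniform over policies, which proves the claim about $V^{\rm under}$.

*The lower bound.* Use the cutoff $\hat\theta$ in the first period and again after a like. After two likes, price myopically. The first period produces a like with probability $\bar F(\hat\theta)/2+o(1)$. By (A.2), we then have $x-y\to\infty$, $x=O(n)$ and $\pi_1\to2/3$.

In the second period, (2.1) therefore gives $\ell_H\to1/2$ and $\ell_L\to0$. A second like has conditional probability $\bar F(\hat\theta)/3+o(1)$, and after it $\pi_2\to1$ and $w(M_2)=K(1+o(1))$. Counting only the revenue of the first and third periods, and using $\beta^2K=\gamma$, gives the claim about $V^*$. $\square$

*Proof of Theorem 3.1.* Sufficiency is due to IMS; we include a short proof in terms of values. The Bellman equation can be written as

$$(1-\beta)V^*(\pi)=\sup_{\theta\ge-M}\big\{(1-\beta)W(M,\theta)+\beta\bar F(\theta)\Gamma(\theta)\big\},$$

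where $\Gamma(\theta)$ is the expected change in $V^*$ given a purchase. For shifted exponential types, $c(M)\ge\underline\theta$, so $\Gamma$ is constant on $[c(M),\infty)$.

If this constant is nonnegative, $c(M)$ is at least as good as every higher cutoff. If it is negative, the expression in braces is continuous, is below $(1-\beta)w(M)$ on $[c(M),\infty)$, and tends to zero at infinity. Its supremum there is then strictly less than $(1-\beta)w(M)\le(1-\beta)V^*(\pi)$. In either case the cutoffs above $c(M)$ can be discarded. So $V^*$ solves the restricted Bellman equation and equals $V^{\rm under}$.

For necessity, first let $\bar\theta=\infty$ and suppose that $\Theta$ is not a shifted exponential. Then $\lambda$ is not constant on the support, so $\lambda(\theta_0)\ne\lambda(\theta_0+s)$ for some $\theta_0>\underline\theta$ and $s>0$.

There is an $m$ with $c(m)=\theta_0$. Indeed, $c$ is continuous and $c(m)>-m\to\infty$ as $m\to-\infty$. As $m\to\infty$, the bound $w(m)\le m\bar F(c(m))+w(0)$ forces $\bar F(c(m))\to1$, so eventually $c(m)<\theta_0$.

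Since $R'(\theta_0)=R(\theta_0)\big(\lambda(\theta_0)-\lambda(\theta_0+s)\big)\ne0$, one of the two functions $g$ in Lemma A.2 has $g'(\theta_0)>0$. Take $\rho=g(\theta_0)$. The closure of $A$ is compact and excludes $\theta_0$. By Assumption 2.1(b), there is therefore a $\gamma>0$ with $\gamma+\sup_AW(m,\cdot)\le w(m)$. For $\hat\theta$ slightly greater than $\theta_0$,

$$g(\hat\theta)>\rho\qquad\text{and}\qquad W(m,\hat\theta)+\frac\gamma6\bar F(\hat\theta)^2>w(m).$$

Lemma A.2 now gives a market with symmetric noise and $V^{\rm under}<V^*$.

The case $\bar\theta<\infty$ follows from the first part of the next proof. $\square$

*Proof of Theorem 3.2.* Suppose that $\bar\theta<\infty$. For small $x>0$, take $m=x-\bar\theta$ and $L=m-x/2$, and let $H\to\infty$ with $\pi_0=(m-L)/\Delta$. Then

$$V^{\rm full}\to w(L)+x/2,\qquad\text{whereas}\qquad w(m)\le x\bar F(\bar\theta-x)=o(x).$$

So $V^{\rm full}/w(m)$ can be made arbitrarily large. The interval $[-m,c(m)]$ lies inside $(\underline\theta,\bar\theta)$, so $\lambda$ is bounded near it. Theorem 4.1(b), whose proof does not use Section 3, gives the result.

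Now let $\bar\theta=\infty$, and note that $R(\theta)=\exp\big(-\int_\theta^{\theta+s}\lambda\big)$. If $\lambda$ is nondecreasing and nonconstant, choose $s$ and $m$ as in the preceding proof, and let $g=1-R$. If $\lambda$ is strictly decreasing, choose $s=1$ and $-m>\underline\theta$, and let $g=1+R$.

In both cases $g$ is nondecreasing on $[-m,\infty)$ and $g'(c(m))>0$. Take $\rho=g(c(m))$ and any $\hat\theta>c(m)$. Then $A$ is empty, so Lemma A.2 gives $\limsup V^{\rm under}\le w(m)$ and $\liminf V^*\ge\gamma\bar F(\hat\theta)^2/6$. Since $\gamma$ is arbitrary, the result follows. $\square$

### Proofs of Section 4

For $\mu\in[0,1)$ and $0<\xi<m-L$, consider the idealized noise

$$\varepsilon=\begin{cases}a:=m-L-\xi&\text{with probability }1-\mu,\\ -\infty&\text{with probability }\mu.\end{cases} \tag{A.3}$$

Put $X=M-m+\xi=\Delta\pi-a$, so that $X_0=\xi$. With $d=\mathsf P(Z_\theta<X)$, rule (2.1) gives

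$$\ell_H=1-\mu,\qquad \ell_L=(1-\mu)(1-d).$$

If $X\le0$, then $d=0$ at every price and the belief never moves again. In general, let $X'$ be the value of $X$ after a like. Since $\ell=(1-\mu)(1-(1-\pi)d)$, Bayes' rule gives

$$\ell X'=\Delta\pi(1-\mu)-a\ell=(1-\mu)\big(X+a(1-\pi)d\big). \tag{A.4}$$

Under the hypothesis of Theorem 4.1, take $0<y<\min\{(m-L)/2,\ H-m\}$ so small that $[-M,c(M)+y]\subset J$ whenever $|M-m|<y$. Let $\xi<y/2$. For $0<X<y$ we have $\pi\ge\pi_0/2$ and $\ell\ge(1-\mu)\pi$. Hence every underpricing cutoff satisfies

$$d\le\int_\theta^{\theta+X}\lambda\le\bar\lambda X,\qquad X'\le CX,\qquad\text{where }C=\frac{2(1+\Delta\bar\lambda)}{\pi_0}. \tag{A.5}$$

**Lemma A.3.** *Let $\alpha\in(0,1]$. Suppose that $\ell\,(X')^\alpha\le X^\alpha$ for all $X\in(0,y)$ and all underpricing cutoffs. Then, for every $\beta$,*

$$V^{\rm under}\le w(m)+\Delta(\xi/y)^\alpha .$$

*Proof.* Fix an underpricing policy. Let $\tau$ be the first time at which $X_t\ge y$, and let $Y_t=(X_{t\wedge\tau}^+)^\alpha$. We claim that $Y$ is a supermartingale. It suffices to consider a purchase at $X\in(0,y)$. If a dislike leaves $X$ nonnegative, the claim follows from Jensen's inequality, because $X$ is a martingale. Otherwise the expected next value of $Y$ is $\ell\,(X')^\alpha\le X^\alpha$.

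Since $y\le\Delta$ and $X_t\le\Delta$, we have $X_t^+\le\Delta Y_t/y^\alpha$ both before and after $\tau$. Therefore, for every $t$,

$$\mathsf Ew(M_t)\le w(m)+\mathsf EX_t^+\le w(m)+\Delta(\xi/y)^\alpha.\qquad\square$$

For lower bounds on $V^*$, suppose that the seller follows some policy, not depending on $\beta$, until an almost surely finite time $\sigma$, and is myopic afterwards. By (2.3), her value is at least $\mathsf E[\beta^\sigma w(M_\sigma)]$. Thus

$$\liminf_{\beta\uparrow1}V^*\ge\mathsf E\,w(M_\sigma). \tag{A.6}$$

*Proof of Theorem 4.1.* (a) Let $b_0=(m-L)(1-\pi_0)$ and choose $\bar\lambda<\kappa_1<\kappa_2<\lambda(\hat\theta)$. Define $\mu$ and $\Lambda$ by

$$(1-\mu)(1+b_0\kappa_1)=1,\qquad \Lambda=(1-\mu)(1+b_0\kappa_2)>1 .$$

As $y\downarrow0$, we have $a(1-\pi)\to b_0$ and $\mathsf P(Z_{\hat\theta}<X)/X\to\lambda(\hat\theta)$, uniformly in $\xi<y/2$ and $X\in(0,y)$. By (A.4) and (A.5), we can therefore fix $y$ so small that, for all such $\xi$ and $X$,

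$$\ell X'\le X\ \text{ at every underpricing cutoff},\qquad \ell X'\ge\Lambda X\ \text{ at the cutoff }\hat\theta. \tag{A.7}$$

Lemma A.3 with $\alpha=1$ gives $V^{\rm under}-w(m)\le\Delta\xi/y$.

Now use the cutoff $\hat\theta$ until the first time $\sigma$ at which a dislike is posted or $X\ge y$. This is feasible because $M\ge m$ before $\sigma$. Consecutive likes take $X$ along a deterministic sequence $\xi=x_0<x_1<\dots<x_k$, where $x_k$ is the first term that is at least $y$. Each ratio $x_{i+1}/x_i$ is at least $\Lambda$ by (A.7), and by (A.4) it is bounded above independently of $\xi$. So $k$ is finite and tends to infinity as $\xi\to0$.

Let $P$ be the probability that the first $k$ reviews are likes. Multiplying the inequalities (A.7) along the sequence gives $Px_k\ge\Lambda^k\xi$.

The function $B(z)=w(m+z)-W(m+z,c(m))$ is convex and nonnegative, and $B(0)=0$. It is positive for $z>0$, because a cutoff $\theta\in(\underline\theta,\bar\theta)$ can maximize $W(M,\cdot)$ only if $M=1/\lambda(\theta)-\theta$. Hence $B(z)\ge bz$ for $z\ge y/2$, where $b=2B(y/2)/y>0$. Since $W(\cdot,c(m))$ is affine, optional stopping gives

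$$\mathsf Ew(M_\sigma)-w(m)=\mathsf EB(M_\sigma-m)\ge Pb\,(x_k-\xi)\ge\frac b2\Lambda^k\xi .$$

Choose $\xi$ so small that $\Delta/y<\eta b\Lambda^k/2$. By (A.6), the claimed inequality holds for $\beta$ close to one. Lemma A.1 completes the proof.

(b) Consider a single review with $\ell_H=1-\mu$ and $\ell_L\le\mu$. As $\mu\to0$, the expectation of $w(M)$ after this review tends to $V^{\rm full}$, uniformly in $\ell_L$. Fix $\mu>0$ so small that this expectation exceeds $V^{\rm full}-\eta/2$.

Choose $\alpha\in(0,1]$ with $(1-\mu)C^\alpha\le1$, and then $\xi<y/2$ with $\Delta(\xi/y)^\alpha<\eta$. Since $\ell\le1-\mu$, (A.5) and Lemma A.3 give $V^{\rm under}<w(m)+\eta$ for every $\beta$.

By the hypothesis of (b), $\mathsf P(Z_\theta<\xi)\to1$ as $\theta\uparrow\bar\theta$. So some cutoff in $(-m,\bar\theta)$ has $d\ge1-\mu$ at the prior, and hence $\ell_L\le\mu$. Use this cutoff until the first review. By (A.6), $V^*>V^{\rm full}-\eta$ for $\beta$ close to one. Apply Lemma A.1. $\square$

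*Proof of Corollary 4.2.* Since $Q\ge0$ and $w$ is 1-Lipschitz, $V^*\le V^{\rm full}\le w(0)+m$. Since $\Theta\ge0$, we have $w(m)\ge\max\{w(0),m\}$. This gives the constant $1/2$.

For IFR types, let $r=\bar F(c(0))$, so that $w(0)=r\,c(0)$. The function $\log\bar F$ is concave and vanishes at zero, so $\bar F(r\,c(0))\ge r^r\ge e^{-1/e}$. Therefore

$$w(m)\ge W\big(m,r\,c(0)\big)\ge e^{-1/e}\big(m+w(0)\big).$$

For sharpness, let $\bar F(\theta)=\bar F_0(\theta)e^{-\delta\theta^2}$ on $[0,\infty)$, where $\delta>0$ and $\bar F_0(\theta)$ is either $e^{-\theta}$ or $1/(1+\theta)$. In both cases $\lambda$ is locally bounded and tends to infinity. The first distribution is IFR. The second is regular because

$$(1/\lambda)'=\frac{(1+\theta)^{-2}-2\delta}{\lambda^2}<1 .$$

Take $L=0$ and $\pi_0=m/H$, and let $H\to\infty$, so that $V^{\rm full}\to w(0)+m$. By Theorem 4.1(b), the infimum of $V^{\rm under}/V^*$ is at most $w(m)/(w(0)+m)$.

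In the first case, choose $m=1-1/e$. Then $w(m)\le e^{m-1}=e^{-1/e}$, and $w(0)\to1/e$ as $\delta\to0$. In the second case, choose $m=1$. Then $w(m)=1$ and $w(0)\to1$. These limits give the two constants. $\square$

*Proof of Proposition 4.3.* Use the noise (A.3) with $\mu=0$ and $\xi$ small. Let the signal move the expected quality to $m-\xi$ or to $m+\sqrt\xi$. The second outcome has probability $\xi/(\xi+\sqrt\xi)\le\sqrt\xi$. After the first outcome, $X=0$ and the belief is frozen. For every $\beta$, the expected optimal value with the signal is thus at most $w(m)+\sqrt\xi\,w(H)$, which is less than $w(m)+\eta$ for small $\xi$.

Without the signal, use a fixed cutoff $\theta>-m$ in $(\underline\theta,\bar\theta)$ until the first dislike or the $k$th like. Under $H$, every review is a like. Under $L$, each review up to that time is a dislike with conditional probability at least $\mathsf P(Z_\theta<\xi)>0$, because likes increase $X$. Hence $\mathsf Ew(M_\sigma)\to V^{\rm full}$ as $k\to\infty$. Now use (A.6) and Lemma A.1, whose convergence is uniform in the prior. $\square$

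### Proofs of Section 5

*Proof of Proposition 5.1.* Let $\Delta=H\le1/2$. Then $c(M)=(1-M)/2$ and $w(M)=(1+M)^2/4$. Write $\theta=c(M)+z$. If $|z|\le1/4$, then $W-w=-z^2$; otherwise $W-w\le-1/16$.

Let $\pi'$ and $M'$ denote the next belief and the next expected quality. The function $u(\pi)=V^*(\pi)-w(M)$ satisfies

$$u(\pi)=\sup_z\big\{(1-\beta)(W-w)+\beta I(\pi,z)+\beta\,\mathsf Eu(\pi')\big\},\qquad I=\tfrac14\operatorname{Var}M'. \tag{A.8}$$

Both $u$ and $I$ lie in $[0,\Delta^2/16]$. For small $\Delta$, only $|z|\le1/4$ can therefore be optimal, and we restrict (A.8) to this range.

Under quality $q$, the unconditional probability of a dislike is

$$D_q=\int_0^{1-\theta}F_\varepsilon(M-q-x)\,dx .$$

Let $D=\pi D_H+(1-\pi)D_L$, $U=1-\theta-D$ and $s=(D_L-D_H)/\Delta$. These functions are smooth in $(\pi,z,\Delta)$, including at $\Delta=0$, and $D$ and $U$ are bounded away from zero. By (2.2), each increment $\pi'-\pi$ is $\Delta$ times a smooth function, and

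$$I=\tfrac14\Delta^4\pi^2(1-\pi)^2\,i,\qquad\text{where } i=s^2\Big(\frac1D+\frac1U\Big).$$

At $\Delta=0$, with $v=1/2-z$, we have $s=\int_0^vf_\varepsilon(x)\,dx$, $D=\int_0^vF_\varepsilon(-x)\,dx$ and $U=v-D$. At $z=\Delta=0$, therefore,

$$\frac{\partial i}{\partial z}=-2sf_\varepsilon(\tfrac12)\Big(\frac1D+\frac1U\Big)+s^2\Big(\frac{F_\varepsilon(-\frac12)}{D^2}+\frac{F_\varepsilon(\frac12)}{U^2}\Big)>0.9 .$$

The inequality uses $0.49<s<0.5$, $0.039<D<0.04$, $f_\varepsilon(\frac12)<2\cdot10^{-5}$ and $F_\varepsilon(\frac12)>0.99$.

It remains to control the last term of (A.8). If $\psi$ is $k$-Lipschitz, the form of the increments shows that $\mathsf E\psi(\pi')$ is $k(1+C\Delta)$-Lipschitz in $\pi$ and $kC\Delta$-Lipschitz in $z$, for an absolute constant $C$. The contraction in (A.8) thus maps $k$-Lipschitz functions to functions with Lipschitz constant at most $O(\Delta^4)+\beta(1+C\Delta)k$. For small $\Delta$, its fixed point $u$ is consequently $O(\Delta^4)$-Lipschitz, and $\mathsf Eu(\pi')$ is $O(\Delta^5)$-Lipschitz in $z$.

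At $\pi_0$, the objective in (A.8) is then Lipschitz in $z$, with derivative almost everywhere equal to

$$-2(1-\beta)z+\beta\Delta^4\Big(\tfrac14\pi_0^2(1-\pi_0)^2\,\frac{\partial i}{\partial z}\Big|_{\Delta=0}+O(\Delta)\Big).$$

For small $\Delta$, the expression in large parentheses is bounded below by a positive constant on a fixed interval $[-\delta,\delta]$. On $[-1/4,-\delta]$ the first term dominates. The objective is therefore strictly increasing on $[-1/4,z_\Delta]$ for some $z_\Delta>0$, and every maximizer has $z>0$. $\square$
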